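# Churn-Aware Recommendation Planning in Low Dimension: A Quasi-Polynomial Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rec-APC model of Keinan and Ben-Porat, a recommender serves a user of unknown type who leaves at the first dislike. Near-optimal policies can be computed efficiently when there are few content categories or few user types. We ask whether it suffices that the categories have a $d$-dimensional embedding. It does for $d=1$, but under standard assumptions it fails already for $d=2$.

We reduce 3-SAT with $\mu$ clauses, in time $2^{O(\sqrt\mu)}$, to planning with additive error $\varepsilon\ge 2^{-O(\sqrt\mu)}$ on two-dimensional instances whose like probabilities are at most $1/2$. We also show that these instances have no fully polynomial approximation scheme unless $\mathsf{FPT}=\mathsf{W[1]}$. When the largest like probability $p_{\max}$ is bounded away from $1$, exhaustive search over a net takes time $2^{O(d\log^2(1/\varepsilon))}$, up to a polynomial factor. For every fixed $d\ge2$, the power $2$ of the logarithm is optimal unless 3-SAT can be solved in time $2^{\mu^{1-\Omega(1)}}$. Finally, we show that long sessions keep the problem quasi-polynomial. For every $p_{\max}<1$, we give a planner whose runtime exponent is polynomial in $d$, $\log\frac1\varepsilon$ and $\log\frac1{1-p_{\max}}$.

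## 1 Introduction

A recommender system that cannot identify its users has to plan from population statistics. It learns about the current user from feedback, but a poor recommendation may end the session. Keinan and Ben-Porat [11] capture this tension in the Rec-APC model. They prove that optimal policies of well-separated instances eventually repeat one category, and they give a branch-and-bound algorithm. They also give approximation schemes for *rectangular* instances, in which the number of categories or the number of user types is small. They ask whether the general problem is polynomially solvable or hard.

Recommenders rarely have very few categories or types. The usual assumption is instead that a few latent factors explain the preferences, and the synthetic instances of [11] are themselves generated from latent vectors. Both kinds of rectangular instances have few latent factors. It is therefore natural to hope that low dimension is the real reason they are tractable. This paper determines how far that hope goes.

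### 1.1 Our contribution

Let $d$ be the affine dimension of the rows of the preference matrix. We first observe that $d=1$ is easy. We also observe that exhaustive search over a net finds an $\varepsilon$-optimal policy in time $2^{O(d\log^2(1/\varepsilon))}$, up to a polynomial factor, when $p_{\max}$ is bounded away from $1$.

Our main result says that this search is essentially optimal as soon as $d=2$.

**Theorem 1** (Informal statement of Theorem 3 and Corollary 1). *Consider well-separated instances with $d\le2$ and $p_{\max}\le1/2$. They have no fully polynomial approximation scheme unless $\mathsf{FPT}=\mathsf{W[1]}$. For $0<\delta\le1$, a planner whose runtime is $2^{O(\log^{2-\delta}(1/\varepsilon))}$ times a polynomial would solve 3-SAT with $\mu$ clauses in time $2^{O(\mu^{1-\delta/2})}$.*

The hard preference matrices have rank at most three. They also satisfy the hypothesis of the convergence theorem of [11], so convergence does not make planning easy. For each fixed $d\ge 2$, the reduction matches the exponent $d\log^2(1/\varepsilon)$ up to an absolute constant.

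Exhaustive search is exponential in $1/(1-p_{\max})$, so one might expect long sessions to give much stronger hardness. Our second result rules this out.

**Theorem 2** (Informal statement of Theorem 4). *For every instance with $p_{\max}<1$, an $\varepsilon$-optimal policy can be found in time $\exp\big(\mathrm{poly}(d,\log\frac1{\varepsilon(1-p_{\max})})\big)$ times a polynomial in the input length.*

### 1.2 Related work

**Planning under churn.** Ben-Porat et al. [2] introduced departing bandits, and solved the planning problem with immediate departures for two types and two categories. The closest work to ours is [11]. Its general runtime guarantees are exponential in the number of categories, the number of types, or the horizon. We know of no published computational lower bound for Rec-APC, and of no analysis of its low-dimensional instances.

**Quasi-polynomial planning.** Golowich et al. [9] prove quasi-polynomial upper and conditional lower bounds for observable POMDPs. Chen et al. [4] do so for separated latent MDPs. Their models allow general state transitions, which a reduction can use to check constraints. In Rec-APC the hidden type never changes, belief updates commute, and the only observation is whether the user stays. Low dimension restricts a reduction further. Froese et al. [8] prove hardness for related convex maximization problems over zonotopes, but there the dimension grows.

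**Techniques and assumptions.** Our reduction uses the classical routing of permutations through switching networks [3], and packs vectors into integers as in reductions to $k$-SUM [13]. We add a Hadamard transform to avoid a logarithmic loss of the kind that occurs for sparse binary constraint systems [12]. Our algorithm uses the exchange argument behind barycentric spanners [1] and a sensitivity bound in the spirit of online row sampling [5]. Its best-response step is the maximization step of the EM algorithm [6].

A recent preprint [15] announces a refutation of the counting version of the Exponential Time Hypothesis (ETH), which would refute ETH as well. We have not verified it. We state our lower bound as an unconditional reduction, and Theorem 1 does not assume ETH.

## 2 Problem Definition

### 2.1 The Model

An instance $\mathcal I=\langle M,K,\mathbf q,\mathbf P\rangle$ has a finite set $M$ of user types, a finite set $K$ of categories, a positive prior $\mathbf q$ on $M$, and a matrix $\mathbf P\in[0,1]^{K\times M}$. A user of type $m$ likes category $k$ with probability $\mathbf P(k,m)$, and otherwise leaves. All data are rational, and $|\mathcal I|$ is their encoding length. We assume that the largest entry $p_{\max}$ of $\mathbf P$ is below $1$.

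A policy is a sequence $\pi=(\pi_t)_{t\ge1}$ of categories. Its value is the expected number of likes, which by [11, Lemma 1] equals
$$V^\pi=\sum_{m\in M}\mathbf q(m)\sum_{t\ge1}\prod_{j\le t}\mathbf P(\pi_j,m).$$
Let $V^\star$ be the optimal value, and let $V^\pi_H$ be the same sum restricted to $t\le H$. Then
$$0\le V^\pi-V_H^\pi\le p_{\max}^{H+1}/(1-p_{\max}).\tag{1}$$

A *planner* receives $\mathcal I$ and $\varepsilon\in(0,1/2]$. It returns a policy with $V^\pi\ge V^\star-\varepsilon$, written as a finite prefix followed by one repeated category. An instance is *well-separated* [11] if each row of $\mathbf P$ has distinct entries and each column has a unique maximum.

### 2.2 Low-Dimensional Instances

**Definition 1** (Dimension). The *dimension* of an instance is the dimension of the affine hull of the rows of $\mathbf P$.

Thus the dimension is at most $d$ exactly when each category is a point of $\mathbb R^d$ and each column of $\mathbf P$ is an affine function of that point. In this case $\mathbf P$ has rank at most $d+1$.

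**Example 1.** Every instance has dimension at most $\min\{|K|-1,|M|\}$. If $\mathbf P(k,m)=(1+\langle u_k,v_m\rangle)/2$ for unit vectors in $\mathbb R^d$, the dimension is at most $d$, however large $K$ and $M$ are.

We will repeatedly use the following consequence of Taylor's theorem.

**Observation 1.** *Let $a,b\in[0,p]^t$ satisfy $\|a-b\|_\infty\le\delta$. Then $\prod_jb_j$ is within $tp^{t-1}\delta$ of $\prod_ja_j$. It is within $\binom t2p^{t-2}\delta^2$ of the first-order expansion of the product at $a$. Summed over $t$, these bounds are $\delta/(1-p)^2$ and $\delta^2/(1-p)^3$.*

## 3 Warm-Up: Two Simple Planners

**Proposition 1.** *Instances of dimension at most one have a planner with runtime polynomial in $|\mathcal I|$, $1/(1-p_{\max})$ and $\log(1/\varepsilon)$.*

**Proof of Proposition 1.** Choose $H$ so that the bound in (1) is at most $\varepsilon$. The value $V_H^\pi$ is affine in the row used in any one round. Hence some maximizer uses only the two extreme rows. By [11, Proposition 2], $V_H$ can be maximized with $O((H+|K|)^{|K|+1}|K||M|)$ arithmetic operations. We apply this with two categories. ∎

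To *thin* a finite set of vectors at resolution $\delta$ is to keep a greedily chosen maximal subset whose pairwise $\ell_\infty$-distances exceed $\delta$. If the vectors have norm at most $1$ and affine dimension $d$, a volume comparison shows that at most $(1+2/\delta)^d$ remain.

**Proposition 2.** *Fix $p<1$. Instances of dimension $d\ge1$ with $p_{\max}\le p$ have a planner with runtime $\mathrm{poly}(|\mathcal I|)\cdot2^{O(d\log^2(1/\varepsilon))}$.*

**Proof of Proposition 2.** Thin the rows at resolution $\delta=\varepsilon(1-p)^2/2$. By Observation 1, this lowers $V^\star$ by at most $\varepsilon/2$. By (1), a horizon $H=O(\log(1/\varepsilon))$ loses at most another $\varepsilon/2$. Now evaluate all remaining prefixes of length $H$, of which there are at most $(1+2/\delta)^{dH}$. ∎

## 4 Hardness in Two Dimensions

At accuracy $\varepsilon$, only $O(\log(1/\varepsilon))$ rounds matter, and a point of the plane carries only $O(\log(1/\varepsilon))$ relevant bits. A tight reduction has to use a constant fraction of all these bits. Subsection 4.1 packs a formula into a few long integers subject to linear equations. Subsection 4.2 builds user types whose value is a prescribed bilinear form in these integers. Subsection 4.3 makes the policy choose one group of integers per round, and Subsection 4.4 states the result.

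### 4.1 Preliminaries: List Systems

**Definition 2** (List system). A *list system* consists of an integer matrix $A$ with $\nu$ columns and at most $\nu$ rows, and finite sets of integers $\mathcal L_1,\dots,\mathcal L_\nu$. It is *solvable* if $Ax=0$ for some $x\in\prod_v\mathcal L_v$. It has *magnitude* $B\ge2$ if all these integers have absolute value at most $B$.

**Proposition 3.** *Let $s\ge2$ be a power of two, and let $e\ge\log_2s$ be an integer. Let $\phi$ be a CNF formula with at most $s^3e$ variables and at most $s^3e$ clauses. Suppose that each clause has at most three literals and each variable has at most three occurrences. In time $2^{O(se)}$ we can construct a list system with $\nu=18s^2$ and magnitude $2^{O(se)}$ that is solvable if and only if $\phi$ is satisfiable.*

**Proof of Proposition 3.**

*Routing.* Let $G=\mathbb F_2^{\log_2s}$, and give each point of the cube $G^3$ a set of $3e$ *positions*. Place the variables and the clauses at points, with at most $e$ of each per point. Give each occurrence its own source position at its variable's point, and its own target position at its clause's point. Extend the map from sources to targets to a permutation of all positions.

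Every permutation of a finite product $U\times W$ is a composition of three permutations that preserve, in order, the $U$-, $W$- and $U$-coordinate. To see this, join the $U$-coordinate of each element to that of its image. The resulting bipartite multigraph is $|W|$-regular, so by König's theorem it has a proper edge coloring by $W$. Move each element first to its color, then to its final $U$-coordinate, and then to its image.

Apply this with $U$ consisting of the last two coordinates of the cube. Then apply it again to the permutations of $G^2$ in the middle factor. Our permutation becomes a composition of five, each of which moves positions only along the lines parallel to one axis.

*Labels.* Give each position six bits, in layers $0,\dots,5$, and require the following.

- Layer $h$ is layer $h-1$ moved by the $h$-th permutation.
- In layer $0$, the source positions of each variable carry equal bits.
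- In layer $5$, the bits at the target positions of each clause satisfy that clause.

These requirements can be met exactly when $\phi$ is satisfiable. The $18e$ bits at a point form its *label*, an integer in $[0,2^{18e})$. The requirements split into conditions that each involve a single axis-parallel line. Call a labeling of a line *valid* if it meets all conditions within that line. It remains to choose a valid labeling for each of the $3s^2$ lines so that crossing lines agree.

*Checking agreement.* Fix one of the $3s$ axis-parallel planes. For $i,j\in G$, let $X_{ij}$ and $X'_{ij}$ be the labels that row $i$ and column $j$ give to their common point. Put $\chi_u(i)=(-1)^{\langle u,i\rangle}$. For each $u\in G$, introduce an auxiliary integer vector $(Z_{uv})_{v\in G}$ with entries of absolute value at most $s2^{18e}$. Require, for all $u,v\in G$,
$$Z_{uv}=\sum_i\chi_u(i)X_{i,i+v},\qquad \chi_u(v)Z_{uv}=\sum_j\chi_u(j)X'_{j+v,j}.\tag{2}$$
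Substituting $j=i+v$ turns the second equation into $Z_{uv}=\sum_i\chi_u(i)X'_{i,i+v}$. The Hadamard matrix $(\chi_u(i))$ is invertible, so (2) has a solution $Z$ exactly when $X=X'$.

*Packing.* Let $b=4s2^{18e}$. Number the elements of $G$ by $0,\dots,s-1$, and pack a vector $(y_v)_v$ into the integer $\sum_vy_vb^v$. Packing is linear. On integer vectors with entries of absolute value at most $b/4$, it is injective and has absolute value below $b^s/2$. So for each $u$, the equations (2) are equivalent to two linear equations among the packings of
$$(Z_{uv})_v,\qquad(\chi_u(v)Z_{uv})_v,\qquad(X_{i,i+v})_v,\qquad(X'_{j+v,j})_v.$$

Each of these vectors is determined by a single *object*, namely a line or an auxiliary vector. There are $6s^2$ objects. Each contributes two packings $w,w'$, because each line lies in two planes. For each object, introduce variables $w,w'$ whose lists contain all integers of absolute value below $b^s/2$. Add a third variable $w''$ and the equation $w''=w+b^sw'$. The list of $w''$ contains the values arising from the valid labelings of the line, or from the permitted auxiliary vectors. Since $w''$ determines $(w,w')$, this enforces exactly the permitted pairs.

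The system has $18s^2$ variables, $12s^2$ equations, and magnitude $b^{2s}=2^{O(se)}$. All lists can be enumerated in time $2^{O(se)}$. ∎

### 4.2 Encoding a Bilinear Form in the Plane

Fix a list system of magnitude $B$, and assume without loss of generality that no list is empty. Fix an integer $g\ge1$. The construction uses $g$ planes, and $g=1$ is the two-dimensional case. Put
$$n=\lceil\nu/g\rceil,\qquad R=2^ngB.$$
All constants hidden by $O(\cdot)$ in this subsection and the next are absolute.

**The objective.** Pad the system to $ng$ variables, using lists $\{0\}$ and zero columns, and split the variables into $n$ groups of size $g$. For $j\le n$, let $S_j=S_{n+j}\subseteq[-1,1]^g$ be the product of the lists in group $j$, divided by $B$. Let $\bar A=BA$, let $\Lambda$ be the sum of the squares of the entries of $\bar A$, and let $Q=2(\Lambda I-\bar A^\top\bar A)\succeq0$.

For $z\in S_1\times\dots\times S_{2n}$, write $x=(z_1,\dots,z_n)$ and $y=(z_{n+1},\dots,z_{2n})$. Define
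$$f(z)=x^\top Qy-\Lambda\|z\|_2^2=-\|\bar Ax\|_2^2-\|\bar Ay\|_2^2-\tfrac12(x-y)^\top Q(x-y).$$
The vectors $\bar Ax$ and $\bar Ay$ are integral. Hence $\max f=0$ if the system is solvable, and $\max f\le-2$ otherwise. Both $\Lambda$ and the entries of $Q$ are bounded by $R^{O(1)}$.

**Categories.** Let $\lambda=1-1/(6n)$ and $\theta_t=\lambda^t$. For $1\le i<j\le2n+1$,
$$\frac{j-i}{12n}\le\theta_i-\theta_j\le\frac13.\tag{3}$$
We will choose a positive $\eta\le1/(500n^2)$. Put $\eta_j=\eta^4$ for $j\le n$ and $\eta_j=\eta$ for $j>n$, and let $S_{2n+1}=\{0\}$.

The categories are the pairs $k=(j,w)$ with $j\le2n+1$ and $w\in S_j$. We call $j$ the *slot* of $k$. Each category has a *toll* $\tau(k)\in[0,\eta^7]$, chosen later, which is zero in slot $2n+1$. In plane $a\in\{1,\dots,g\}$, category $k$ has coordinates
$$\alpha_a(k)=\theta_j+\eta_jw_a,\qquad\beta_a(k)=\theta_j^2+2\theta_j\eta_jw_a+\tau(k).$$
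Thus, up to tolls, slot $j$ lies on a short segment tangent to a parabola. Every column of $\mathbf P$ will be affine in these $2g$ coordinates. We will use the affine functions
$$\ell_{t,a}(k)=\beta_a(k)-2\theta_t\alpha_a(k)+\theta_t^2=(\theta_j-\theta_t)^2+2(\theta_j-\theta_t)\eta_jw_a+\tau(k).\tag{4}$$

The *scheduled* policy $\pi^z$ recommends $(1,z_1),\dots,(2n,z_{2n})$ and then repeats $(2n+1,0)$. For now we give types positive weights instead of probabilities, and we normalize at the end.

**Probes.** A *probe* is a type with parameters $i\le n$, planes $a,a'$, a sign $\sigma$ and a rate $\rho\in(1/2,1]$. It likes category $k$ with probability
$$\rho\big[\ell_{i,a'}(k)+\eta^6+\sigma\eta^2(\alpha_a(k)-\theta_i)\big].$$
Write $\Delta_{ij}=\theta_{\min\{j,2n+1\}}-\theta_i$. For $k=(j,w)$, this probability equals
$$\begin{cases}\rho\,[\eta^6(1+\sigma w_a)+\tau(k)]&\text{if }j=i,\\ \rho\,[\Delta_{ij}^2+2\Delta_{ij}\eta_jw_{a'}+\xi]\ \text{ with }|\xi|\le\eta^2&\text{if }j\ne i.\end{cases}\tag{5}$$
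By (3), it lies in $[0,1/3]$.

A probe almost surely leaves in round $i$. Its tiny chance of staying is proportional to $1+\sigma z_{i,a}$, so its later likes carry a record of $z_{i,a}$. Mixing probes with different rates then lets us pair this record with any later round.

**Lemma 1.** *There are $\eta\ge R^{-O(1)}$ and at most $n^2g^2$ probes, of total weight at most some $\Omega\in[1,R^{O(1)}]$, with the following property. When all tolls are zero, their weighted value under every $\pi^z$ is within $\eta^7/10$ of*
$$l_0+\sum_{j\le2n}\langle l_j,z_j\rangle+\eta^7x^\top Qy.$$
*The coefficients $l_j$ do not depend on $z$ and are bounded by $R^{O(1)}$.*

**Proof of Lemma 1.** Define
$$C_{it}=\prod_{j\le t,\ j\ne i}\Delta_{ij}^2,\qquad W_{ij}(\rho)=\sum_{t\ge j}C_{it}\rho^t.$$

*The value of one probe.* In rounds before $i$, the like probabilities are affine in $z$ and within $\eta^4$ of their values at $z=0$. By Observation 1, these rounds contribute an affine function of $z$, up to $O(\eta^8)$.

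Every round $t\ge i$ contains the factor $\rho\eta^6(1+\sigma z_{i,a})$. By (5), each other factor is $\rho\Delta_{ij}^2$, plus $2\rho\Delta_{ij}\eta z_{j,a'}$ when $n<j\le2n$, plus $O(\eta^2)$. Expanding at the values $\rho\Delta_{ij}^2$ by Observation 1, these rounds contribute
$$\eta^6(1+\sigma z_{i,a})\Big[W_{ii}(\rho)+2\eta\sum_{j=n+1}^{2n}\frac{W_{ij}(\rho)}{\Delta_{ij}}z_{j,a'}+O(\eta^2)\Big].$$
The value of the probe is therefore an affine function of $z$ with coefficients $O(1)$, plus
$$2\sigma\eta^7\sum_{j=n+1}^{2n}\frac{W_{ij}(\rho)}{\Delta_{ij}}\,z_{i,a}z_{j,a'}+O(\eta^8).\tag{6}$$

*Choosing the weights.* Fix $(i,a,a')$, and use the rates $\rho_h=(n+h)/(2n)$ for $h=1,\dots,n$. We seek signed weights $\omega_h$ such that
$$\sum_h\omega_hW_{ij}(\rho_h)=c_j:=\tfrac12\Delta_{ij}\,Q_{(i,a),(j-n,a')}\qquad(n<j\le2n).\tag{7}$$
Put $\delta=\Delta_{i,2n+1}^2\le1/9$. Write $\omega_h=(1-\delta\rho_h)\omega'_h$ and $m_j=\sum_h\omega'_h\rho_h^j$. We have $W_{i,2n}(\rho)=C_{i,2n}\rho^{2n}/(1-\delta\rho)$ and $W_{ij}(\rho)-W_{i,j+1}(\rho)=C_{ij}\rho^j$. So (7) is equivalent to
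$$C_{i,2n}m_{2n}=c_{2n},\qquad C_{ij}(m_j-\delta m_{j+1})=c_j-c_{j+1}\quad(n<j<2n).$$
By (3), for $j\le2n$,
$$C_{ij}\ge\left(\frac{(i-1)!\,(2n-i)!}{(12n)^{2n-1}}\right)^2\ge2^{-O(n)}.$$
Back substitution thus gives $|m_j|\le R^{O(1)}$ for $n<j\le 2n$.

We recover $\omega'_h\rho_h^{n+1}$ by combining $m_{n+1},\dots,m_{2n}$ with the coefficients of the $h$-th Lagrange polynomial for the nodes $\rho_1,\dots,\rho_n$. The absolute values of these coefficients sum to at most
$$\frac{(4n)^{n-1}}{(h-1)!\,(n-h)!}\le2^{O(n)}.$$
Since $\rho_h>1/2$, we get $|\omega_h|\le R^{O(1)}$.

For each nonzero $\omega_h$, include the probe with rate $\rho_h$, sign $\operatorname{sign}(\omega_h)$ and weight $|\omega_h|$. Do this for all $(i,a,a')$, and let $\Omega$ be one plus the total weight. By (6) and (7), the bilinear terms add up to $\eta^7x^\top Qy$, and the total error is $O(\Omega\eta^8)$. The weights do not depend on $\eta$. So we may take $\eta=1/\lceil Cn^2\Omega\rceil$ for a large absolute constant $C$. ∎

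### 4.3 Enforcing the Schedule

Two further types, which we call *clocks*, make it costly to leave the schedule. They also collect the tolls, which we use to cancel the linear terms of Lemma 1 and to supply the term $-\Lambda\|z\|_2^2$.

**Proposition 4.** *Given a list system and $g\ge1$, we can construct, in time polynomial in $\nu$ and $B^g$, a well-separated instance and rationals $v$ and $\varepsilon\ge R^{-O(1)}$ with the following properties. The instance has dimension at most $2g$ and $p_{\max}\le1/2$. If the system is solvable then $V^\star\ge v+4\varepsilon$, and otherwise $V^\star\le v-4\varepsilon$.*

**Proof of Proposition 4.** Take the probes of Lemma 1. For parameters $\Gamma\ge1$ and $0<\kappa\le1/(12g)$, add two types with like probabilities
$$\frac14\Big(1-\kappa\sum_a\beta_a(k)\Big)\qquad\text{and}\qquad\frac\lambda4\Big(1+2\kappa\sum_a\alpha_a(k)\Big).$$
These lie in $[0,1/3]$. The weights of the two types are $\Gamma(1-\frac14)/\kappa$ and $\Gamma(1-\frac\lambda4)/\kappa$.

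*The value of the clocks.* By Observation 1, a type whose like probability in round $t$ is $\rho(1+\delta_t)\in[0,1/3]$, with $\rho\le1/4$, has value
$$\frac\rho{1-\rho}+\sum_t\frac{\rho^t}{1-\rho}\delta_t+O\big(\sup_t\delta_t^2\big).$$
Since $(\lambda/4)^t=4^{-t}\theta_t$, the weighted value of the clocks under any policy $\pi$ is a constant, minus $\operatorname{Pen}(\pi)$, plus $O(\Gamma\kappa g^2)$. Here
$$\operatorname{Pen}(\pi)=\Gamma\sum_{t\ge1}4^{-t}\sum_a\Big(\ell_{t,a}(\pi_t)-(\theta_{\min\{t,2n+1\}}-\theta_t)^2\Big).$$
If $\pi_t$ lies in slot $\min\{t,2n+1\}$, then by (4) round $t$ contributes $\Gamma4^{-t}g\,\tau(\pi_t)$. Otherwise, by (3) and (4), each inner summand is at least $(12n)^{-2}-2\eta\ge\eta$. Round $t$ then contributes at least $\Gamma4^{-t}\eta$.

*Tolls and parameters.* For $j\le2n$ and $w\in S_j$, put
$$u(j,w)=\langle l_j,w\rangle+\eta^7\Lambda\|w\|_2^2,\qquad U=\max_{j,w}|u(j,w)|,\qquad\tau(j,w)=\frac{4^j(U+u(j,w))}{g\Gamma}.$$
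Then $\operatorname{Pen}(\pi^z)=2nU+\sum_ju(j,z_j)\le4nU$. Choose the remaining parameters in this order.

1. Let $T\ge2n$ be the least integer with $\Omega2^{-T}\le\eta^7/10$.
2. Let $\Gamma$ be so large that every toll is at most $\eta^7/(40\Omega)$ and $\Gamma4^{-T}\eta\ge4nU+\Omega+1$.
3. Let $\kappa$ be so small that the error $O(\Gamma\kappa g^2)$ is at most $\eta^7/10$.

We can do so with $4^T$, $\Gamma$ and $1/\kappa$ all at most $R^{O(1)}$. By Observation 1, the tolls change the weighted value of the probes by at most $\eta^7/10$.

*The optimal value.* Adding the probes and the clocks, the weighted value of $\pi^z$ is within $0.3\eta^7$ of $v_0+\eta^7f(z)$, for an explicit constant $v_0$.

A policy that leaves the schedule during the first $T$ rounds has penalty at least $4nU+\Omega+1$, and gains at most $\Omega$ from the probes. It is therefore worse than every scheduled policy. Any other policy agrees with some $\pi^z$ for $T$ rounds. Its penalty is at least that of $\pi^z$, and its gain from the probes is larger by at most $\Omega2^{-T}$. So the optimal weighted value is within $0.4\eta^7$ of $v_0+\eta^7\max f$.

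Divide all weights by their sum $\Sigma\le R^{O(1)}$ to obtain the prior. Set $\varepsilon=\eta^7/(10\Sigma)$ and $v=v_0/\Sigma-10\varepsilon$. Then $V^\star\ge v+6\varepsilon$ if the system is solvable, and $V^\star\le v-6\varepsilon$ otherwise.

*Separation.* Distinct categories have distinct positive vectors $\alpha$. Hence $\psi(k)=\frac1{2g}\sum_a\vartheta^a\alpha_a(k)\in(0,1]$ is injective on $K$ for all but at most $g|K|^2$ values of $\vartheta\in(0,1]$. Fix such a $\vartheta$ from a grid.

Column by column, add $\delta_m\psi$ to column $m$, with $\delta_m\in[0,\varepsilon/4]$. Each possible coincidence with an entry of the same or an earlier column excludes one value of $\delta_m$. A grid of polynomial size therefore contains a choice that avoids all of them. In the end all entries are distinct and at most $1/2$, and all columns are still affine in $(\alpha,\beta)$. By Observation 1, $V^\star$ changes by at most $\varepsilon$.

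Finally, $|K|\le2n(2B+1)^g+1$. All numbers above come from geometric series and linear systems over the rationals, and are computable within the stated time. ∎

### 4.4 The Lower Bound

**Theorem 3.** *For every $d\ge2$ and all $\mu$ sufficiently large in terms of $d$, a 3-CNF formula with $\mu$ clauses can be transformed in time $2^{O(\sqrt{d\mu})}$ into an instance and rationals $v,\varepsilon$ such that:*

1. *The instance is well-separated, has dimension at most $d$, and has $p_{\max}\le1/2$.*
2. *$\log(1/\varepsilon)=O(\sqrt{\mu/d})$.*
3. *$V^\star\ge v+4\varepsilon$ if the formula is satisfiable, and $V^\star\le v-4\varepsilon$ otherwise.*

*The hidden constants are absolute.*

**Proof of Theorem 3.** Replace the occurrences of each variable by copies joined in a cycle of implications [14]. Each variable now occurs at most three times, and there are at most $4\mu$ variables and at most $4\mu$ clauses.

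Let $g=\lfloor d/2\rfloor$, let $s$ be the least power of two with $s^4\ge4g\mu$, and let $e=\lceil s/g\rceil$. Then $s^3e\ge4\mu$, and $e\ge\log_2s$ for large $\mu$. Proposition 3 gives a list system with $\nu=18s^2$ and $\log B=O(s^2/g)$.

Now apply Proposition 4. We have $\log R=O(s^2/g)=O(\sqrt{\mu/d})$, and the time is $2^{O(s^2)}=2^{O(\sqrt{d\mu})}$. ∎

**Corollary 1.** *Fix $d\ge2$. Consider a planner for well-separated instances of dimension at most $d$ with $p_{\max}\le1/2$.*

1. *If its runtime is $\mathrm{poly}(|\mathcal I|,1/\varepsilon)$, then $\mathsf{FPT}=\mathsf{W[1]}$ and 3-SAT is solvable in time $2^{O(\sqrt\mu)}$.*
2. *If its runtime is $(|\mathcal I|/\varepsilon)^{O(\log^{1-\delta}(1/\varepsilon))}$ for some $\delta\in(0,1]$, then 3-SAT is solvable in time $2^{O(\mu^{1-\delta/2})}$.*
3. *If its runtime is $\mathrm{poly}(|\mathcal I|)\,2^{cd\log^2(1/\varepsilon)}$, then 3-SAT is solvable in time $2^{Cc\mu+O_d(\sqrt\mu)}$, where $C$ is an absolute constant.*

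**Proof of Corollary 1.** By (1), we can evaluate the returned policy within $\varepsilon$ from its first $O(\log(1/\varepsilon))$ rounds. Comparing the result with $v$ decides the formula. All claims about 3-SAT now follow by substituting the bounds of Theorem 3.

For the remaining claim we reduce from $k$-Clique, which is $\mathsf{W[1]}$-complete [7]. Let the vertices be $0,\dots,N-1$. Take variables $x_1,\dots,x_k$ ranging over the vertices. For $i<j$, take a variable $x_{ij}$ with list $\{u+Nw:u\text{ and }w\text{ are adjacent}\}$, and require $x_{ij}=x_i+Nx_j$. This system is solvable exactly when the graph has a $k$-clique. Proposition 4 with $g=1$ runs in polynomial time and gives $1/\varepsilon\le2^{O(k^2)}N^{O(1)}$. The planner would thus decide $k$-Clique in time $2^{O(k^2)}N^{O(1)}$. ∎

**Remark 1.** If ETH holds, then by sparsification [10] there is a constant $c_0>0$ such that 3-SAT has no $O(2^{c_0\mu})$-time algorithm. Part 3 then shows that the exponent in Proposition 2 is optimal up to a constant independent of $d\ge2$, for each fixed $p\in[1/2,1)$. Parts 1 and 2 yield lower bounds under weaker assumptions.

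## 5 A Quasi-Polynomial Algorithm for Long Sessions

We now allow $p_{\max}$ to approach $1$. If we knew the survival probabilities of an optimal policy, we could optimize each round separately against them. Our algorithm starts from a rough estimate of these probabilities, and alternates such best responses with small guessed corrections.

Two facts make the estimate converge. Optimality forces each best response to be close to the optimal policy, relative to the current error. Low dimension allows a few guesses to describe the remaining difference with small relative error.

### 5.1 Preliminaries: Hints and Checkpoints

Let the dimension be $d\ge1$, and set
$$r=d+1,\quad N=\Big\lceil\frac r{\varepsilon(1-p_{\max})}\Big\rceil,\quad H=N^2,\quad\zeta=N^{-C},\quad L=\ln\frac1\zeta,\quad\gamma=\frac c{r^2L}.$$
Here $c$ is a small absolute constant. The absolute constant $C$ is then chosen so large that $L\ge4$, $\zeta\le\gamma/4$ and $20H\zeta\le\varepsilon/4$.

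Thin the rows as in Proposition 2. This loses at most $\varepsilon/2$ and leaves $N^{O(d)}$ categories. By (1), the horizon $H$ loses at most $\varepsilon/4$. It suffices to come within $20H\zeta$ of a maximizer $\pi^\star$ of $V_H$ in the thinned instance.

The *hazard* vectors $h_k=\mathbf 1-\mathbf P(k,\cdot)$ span a space $E\subseteq\mathbb R^M$ of dimension at most $r$. We equip $E$ with the $\ell_\infty$-norm. Write $Y_t^\pi=\sum_{s\le t}h_{\pi_s}$ and $Y_t^\star=Y_t^{\pi^\star}$.

We can compute a set of $2^{O(rL)}$ vectors that approximates every sum of at most $H$ hazard vectors within $\zeta/2$. To do so, add one hazard vector at a time, thin at resolution $\zeta/(2H)$ after each step, and keep all levels.

A *hint* for round $t$ is a triple $(t,\pi^\star_t,\tilde Y_t)$, where $\tilde Y_t$ belongs to this set and is within $\zeta/2$ of $Y^\star_t$. We put $\tilde Y_0=0$. Each hint has $2^{O(rL)}$ possible values. We describe the algorithm as if it received correct hints, and enumerate them at the end.

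**Lemma 2.** *Let $y_1,y_2,\dots$ be a finite sequence of vectors of norm at most $H$ in a normed space of dimension at most $r$. There is a set $I$ of $O(rL)$ indices with the following property. Each $y_t$ is within $\zeta/H$ of a combination, with coefficients in $[-2,2]$, of at most $r$ vectors $y_i$ with $i\in I$ and $i\le t$.*

**Proof of Lemma 2.** Start from a basis of largest absolute determinant among vectors of norm at most $\zeta/(2rH)$. Scan the sequence. If $y_t$ has a coefficient of absolute value above $2$ in the current basis, exchange it for the corresponding basis vector and add $t$ to $I$.

Each exchange at least doubles the absolute determinant, which never exceeds $(2rH^2/\zeta)^r$ times its initial value. Hence $|I|=O(rL)$. After step $t$, all coefficients of $y_t$ lie in $[-2,2]$. The surviving initial basis vectors contribute norm at most $\zeta/H$. ∎

**Lemma 3.** *Let $x_1,\dots,x_H\in E$ have norm at most $1$. Put $D_t(m)=\zeta+\sum_{s\le t}|x_s(m)|$, and put $x_T=\sum_{s\in T}x_s$ for $T\subseteq[H]=\{1,\dots,H\}$.*

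*(a) For each $\delta\in(0,1)$, there are $O(rL^2/\delta)$ rounds, called checkpoints, such that $D_t(m)-D_{t^-}(m)\le\delta D_t(m)$ for all $t,m$. Here $t^-$ is the last checkpoint not after $t$, or $0$ if there is none.*

*(b) There is a family $\mathcal T$ of $O(rL)$ subsets of $[H]$ such that, for all $t,m$, some $T\in\mathcal T$ with $T\subseteq[t]$ satisfies $D_t(m)\le4r|x_T(m)|+3\zeta$.*

**Proof of Lemma 3.** (a) Let $\sigma_t=\max_m|x_t(m)|/D_t(m)$, attained at $m_t$. Split the rounds into $O(L)$ classes according to the interval $[u,2u)$, with $u\in\{\zeta,2\zeta,4\zeta,\dots\}$, that contains $D_t(m_t)$.

Within one class, apply Lemma 2 to the functionals $x\mapsto x(m_t)$ on $E$, in decreasing order of $t$. This gives
$$|x_t(m_t)|\le2\sum_{i\in I,\ i\ge t}|x_t(m_i)|+\zeta/H.$$
The sum of the left side over the class is therefore at most $2\sum_{i\in I}D_i(m_i)+\zeta\le(4|I|+1)u$. So each class contributes $O(rL)$ to $\sum_t\sigma_t$, and the total is $O(rL^2)$.

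Declare a checkpoint whenever the sum of the $\sigma_s$ since the previous checkpoint exceeds $\delta$. The claim follows because $|x_s(m)|\le\sigma_sD_t(m)$ for $s\le t$.

(b) Apply Lemma 2 to all vectors $x_T$, ordered by the largest element of $T$. Let $\mathcal T$ consist of the selected sets and $\emptyset$. Given $t$ and $m$, let $T^+$ and $T^-$ be the sets of rounds $s\le t$ in which $x_s(m)$ is positive and negative, respectively. Each of $|x_{T^\pm}(m)|$ is at most
$$2r\max\{|x_T(m)|:T\in\mathcal T,\ T\subseteq[t]\}+\zeta.$$
The two add up to $D_t(m)-\zeta$. ∎

### 5.2 An Initial Estimate

Apply Lemma 3(a) to $x_t=h_{\pi_t^\star}$ with $\delta=\gamma/(8L^2)$, and request hints for the checkpoints. Call these rounds *frozen* and all other rounds *free*. Let $t^\circ$ be the last frozen round not after $t$, or $0$ if there is none.

A pair $(t,m)$ with $t\le H$ is *active* if $\tilde Y_s(m)\le L+1$ for every frozen $s\le t$. If $(t,m)$ is active, so is $(s,m)$ for every $s\le t$. For an active pair, Lemma 3(a) gives
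$$Y^\star_t(m)\le2L,\qquad Y^\star_t(m)-Y^\star_{t^\circ}(m)\le\frac\gamma{4L}.\tag{8}$$
For an inactive pair we have $Y^\star_t(m)\ge L$. In that case type $m$ survives $t$ rounds of $\pi^\star$ with probability at most $\zeta$.

A policy is *admissible* if it satisfies two conditions. It agrees with $\pi^\star$ in the frozen rounds. In each free round $t$, it uses a category $k$ with $h_k(m)\le\gamma/(4L)$ for all active $(t,m)$. By (8), $\pi^\star$ is admissible.

For active pairs and admissible policies, define
$$a_{t,m}=\mathbf q(m)\prod_{\text{frozen }s\le t}\mathbf P(\pi^\star_s,m),\qquad X^\pi_{t,m}=\sum_{\text{free }s\le t}\ln\mathbf P(\pi_s,m).$$
Write $X^\star=X^{\pi^\star}$. From now on, sums without indices range over the active pairs. The function $F(\pi)=\sum a\exp(X^\pi)$ satisfies
$$F(\pi)\le V_H^\pi\le V_H^{\pi^\star}\le F(\pi^\star)+H\zeta.\tag{9}$$

Our initial estimate of $X^\star$ is
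$$X^0_{t,m}=-\tilde Y_{t^\circ}(m)+\sum_{\text{frozen }s\le t}h_{\pi^\star_s}(m).$$
Using (8) and the bound $|\ln(1-h)+h|\le h^2$ for $0\le h\le1/2$, we get
$$|X^0_{t,m}-X^\star_{t,m}|\le\zeta+\frac\gamma{4L}+2L\cdot\frac\gamma{4L}\le\gamma.\tag{10}$$

### 5.3 Refining the Estimate

A *best response* to an estimate $\hat X$ is an admissible policy $\pi$ that maximizes $\sum a\exp(\hat X)X^\pi$. This objective is a sum of one term per free round, so each round is optimized separately. We allow a numerical error of $\zeta/H$ in each round.

**Algorithm 1.**

1. Read the hints of Subsection 5.2, and set $\hat X\leftarrow X^0$.
2. Repeat $\lceil2L\rceil$ times:
   - Compute a best response $\pi$ to $\hat X$.
   - Read hints for the checkpoints of Lemma 3(a), applied to $x_s=h_{\pi^\star_s}-h_{\pi_s}$ with $\delta=\gamma$.
   - For each active pair, compute $X^\pi_{t,m}+Y^\pi_{t^-}(m)-\tilde Y_{t^-}(m)$ within $\zeta/2$. Clip it to $[X^0_{t,m}-\gamma,\,X^0_{t,m}+\gamma]$ and store it as $\hat X_{t,m}$.
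3. Return a best response to $\hat X$.

Let $w=a\exp(X^\star)$, and note that $\sum w\le H$. We measure the error $\xi=\hat X-X^\star$ by the potential $\Phi=\sum w\,\xi^2$. By (10) and the clipping, $|\xi|\le2\gamma$ throughout.

**Proposition 5.** *Suppose that the hints are correct and that the current estimate has potential $\Phi$. Then its best response $\pi$ satisfies $F(\pi)\ge F(\pi^\star)-6\Phi-\zeta$, and the next estimate has potential at most $\Phi/2+H\zeta$.*

**Proof of Proposition 5.** For $|\xi|\le1/12$ and every real $\Delta$,
$$\exp(\Delta)-1-\exp(\xi)\Delta\ \ge\ \tfrac16\min\{\Delta^2,1\}-6\xi^2.\tag{11}$$
Indeed, $\exp(\Delta)-1-\Delta\ge\frac13\min\{\Delta^2,|\Delta|\}$ and $|\exp(\xi)-1|\le2|\xi|$. Moreover, $2|\xi\Delta|$ is at most $\Delta^2/6+6\xi^2$, and it is also at most $|\Delta|/6$. Use the first bound when $|\Delta|\le1$ and the second otherwise.

*The best response is close to $\pi^\star$.* For $T\subseteq[H]$, let $\pi^T$ follow $\pi$ in the rounds of $T$ and follow $\pi^\star$ elsewhere. This policy is admissible. Put $\Delta^T=X^{\pi^T}-X^\star$. Since $\pi$ is optimized round by round, and by (9),
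$$\sum w\exp(\xi)\Delta^T\ge-\zeta,\qquad\sum w\,(\exp(\Delta^T)-1)\le H\zeta.$$
For $T=[H]$, the first inequality and (11) give $F(\pi)-F(\pi^\star)\ge-6\Phi-\zeta$. For every $T$, the two inequalities and (11) give
$$\sum w\min\{(\Delta^T)^2,1\}\le36\Phi+12H\zeta.\tag{12}$$

*The error contracts.* Let $x_s=h_{\pi^\star_s}-h_{\pi_s}$, which is zero in the frozen rounds. Let $D_t$ and $\mathcal T$ be as in Lemma 3. Fix an active pair $(t,m)$, and abbreviate $D=D_t(m)$.

In each free round $s\le t$, both policies have hazard at most $\gamma/(4L)$ on type $m$. By the mean value theorem, $\ln\mathbf P(\pi_s,m)-\ln\mathbf P(\pi^\star_s,m)$ equals $x_s(m)$ times a factor in $[1,1+\gamma]$. Hence, for every $T$,
$$|\Delta^T_{t,m}-x_{T\cap[t]}(m)|\le\gamma D.\tag{13}$$

Before clipping, the new error is within $\zeta$ of $\Delta^{[H]}_{t,m}-x_{[t^-]}(m)$. By (13) and Lemma 3(a), its absolute value is at most $2\gamma D+\zeta$. The clipping interval contains $X^\star_{t,m}$, so the error $\xi'$ after clipping satisfies
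$$|\xi'_{t,m}|\le\min\{2\gamma D+\zeta,\ 2\gamma\}.$$

By Lemma 3(b) and (13), some $T\in\mathcal T$ satisfies $D\le4r|\Delta^T_{t,m}|+4r\gamma D+3\zeta$. Since $4r\gamma\le1/2$, this gives $D\le8r|\Delta^T_{t,m}|+6\zeta$. Consequently,
$$|\xi'_{t,m}|\le16r\gamma\min\{|\Delta^T_{t,m}|,1\}+2\zeta.$$
Square this bound, and bound the term for $T$ by the sum over all of $\mathcal T$. By (12), the new potential is at most
$$512\,r^2\gamma^2\,|\mathcal T|\,(36\Phi+12H\zeta)+8H\zeta^2.$$
We have $r^2\gamma^2|\mathcal T|=O(c^2)$. For small enough $c$, the last display is at most $\Phi/2+H\zeta$. ∎

**Theorem 4.** *Instances of dimension $d\ge1$ with $p_{\max}<1$ have a deterministic planner with runtime*
$$\mathrm{poly}(|\mathcal I|)\cdot\exp\Big(O\Big(d^4\log^6\frac{d+1}{\varepsilon(1-p_{\max})}\Big)\Big).$$

**Proof of Theorem 4.** Suppose first that the hints are correct. Initially $\Phi\le H$. By Proposition 5, $\Phi\le3H\zeta$ after $\lceil2L\rceil$ iterations. By Proposition 5 and (9), the returned policy satisfies $V_H^\pi\ge V_H^{\pi^\star}-20H\zeta$. With any continuation after round $H$, it is $\varepsilon$-optimal for the original instance.

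The initialization uses $O(rL^4/\gamma)$ hints, and each iteration uses $O(rL^2/\gamma)$. The total is $O(r^3L^5)$, so there are $2^{O(r^4L^6)}$ candidate sequences of hints. Run Algorithm 1 on each, and discard the runs in which no policy is admissible. Return the output with the largest $V_H$. Each run, including the numerical evaluation of logarithms and exponentials, takes time polynomial in $|\mathcal I|$ and $N^d$. ∎

**Remark 2.** Suppose that $d$ is polylogarithmic in the input length, and that $1/\varepsilon$ and $1/(1-p_{\max})$ are polynomial in it. Theorem 4 shows that planning in this regime is not NP-hard, unless all of NP has quasi-polynomial algorithms.

## 6 Discussion and Future Work

The approximation schemes for rectangular instances extend to dimension one. Unless $\mathsf{FPT}=\mathsf{W[1]}$, they do not extend to dimension two, even for short sessions and well-separated preferences. Low dimension still helps, since it gives a quasi-polynomial planner for all session lengths.

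Two questions remain. First, the powers of the logarithm in our upper and conditional lower bounds agree only when $p_{\max}$ is bounded away from $1$. For long sessions and fixed $d\ge2$, the gap is between $2$ and $6$.

Second, the hard instances have very uneven priors and like probabilities very close to zero, and their separation is positive but tiny. The probes rely on these small probabilities to record earlier choices. We do not know whether fixed dimension admits a fully polynomial scheme when all entries of $\mathbf P$ are bounded away from both $0$ and $1$.
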